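\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Performative Scenario Optimization Without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Han's main theorem on performative scenario optimization states that repeatedly solving a scenario program, with samples generated by the previous decision, converges almost surely to the unique performative solution of a decision-dependent chance-constrained problem. This paper gives a short proof that needs no sensitivity analysis, no fixed-point theorem and no error recursion. We show that the hypotheses force each best response to have violation probability zero, and hence force the best-response map to be constant. The Borel--Cantelli lemma then gives the theorem. The contraction condition used in the original proof is not required. We also prove that $\varepsilon^{-1}\ln t$ samples at step $t$, where $\varepsilon$ is the risk tolerance, make the iterates eventually equal to the solution almost surely. One-dimensional examples indicate the scope of the hypotheses.
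\end{abstract}

\section{Introduction}

A deployed decision can change the distribution against which its own safety is judged. In a chance-constrained problem, one then looks for a decision that is optimal under the distribution it induces. Zhu and Han~\cite{ZH} call such a decision a performative solution, and they compute it by sampling under the current decision, solving the resulting scenario program, and repeating. Their main result~\cite[Theorem~4]{ZH} is that this iteration converges almost surely to the unique performative solution.

The usual approach to such iterations is contraction. It is used for repeated risk minimization~\cite{PZMH}, for decision-dependent linear constraints~\cite{WLPZJ}, and for iterated random operators~\cite{GJG}. The argument in~\cite{ZH} starts from a Lipschitz estimate for the best-response map, takes its constant $K$ to be less than one, and applies Banach's theorem. It then controls the sampling errors by the Borel--Cantelli lemma and solves a recursion $a_{t+1}\le Ka_t+o(1)$. This last step is Ostrowski's stability theorem~\cite{Ost}, and a standard shortcut is to take upper limits on both sides. Even with the shortcut, the contraction property must come from somewhere. The condition $K<1$ is assumed in~\cite[Theorem~3]{ZH} but is not listed in the main theorem. Moreover, the Lipschitz estimate can fail under the assumptions given for it (Section~\ref{sec:fail}).

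Our argument uses a fact that the contraction proof leaves aside: a scenario optimizer satisfies its sampled constraints. A deterministic limit of scenario optimizers is therefore feasible with probability one. This is familiar from the relation between scenario programs and robust programs~\cite{MSL,Ram}. Our observation is that, in the performative setting, it leaves the entire risk tolerance free to absorb a change of distribution. Nearby decisions then have the same best response, and errors do not propagate between iterations. A related local constancy near an equilibrium, derived from a risk gap in a finite hypothesis class, appears within a contraction argument in~\cite[Appendix~D]{MD}.

The paper makes three contributions:
\begin{itemize}
\item \textbf{An Elementary Proof:} Proposition~\ref{prop:const} and Theorem~\ref{thm:main} prove~\cite[Theorem~4]{ZH} as stated, including existence and uniqueness, without assuming $K<1$. No result of~\cite{ZH} is used, and nothing after Theorem~\ref{thm:main} is needed for its proof.
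\item \textbf{An Explicit Sample Schedule:} We justify the logarithmic schedule, whose derivation is deferred in~\cite{ZH}, and show that it gives exact convergence in finite time almost surely.
\item \textbf{Scope of the Hypotheses:} Examples show that the hypotheses are consistent, and that the scenario approximation assumption is both restrictive and indispensable.
\end{itemize}

\section{Preliminaries and Problem Statement}

We keep the assumption numbers of~\cite{ZH}. Assumptions~3--8 below are the hypotheses of its main theorem; its Assumptions~1 and~2 are not needed.

\subsection{Decision-Dependent Chance Constraints}

Let $X\subset\mathbb R^d$ be nonempty, compact and convex. Convexity is assumed in~\cite{ZH} where needed, and is implicit in the requirement below that certain functions on $X$ be convex. Remark~\ref{rem:nonconvex} treats nonconvex $X$ under the contraction condition of~\cite{ZH}.

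Each $x\in X$ induces a probability measure $\mathbb P_x$ on a measurable space $\Xi$. We are given an objective $f:X\to\mathbb R$, a measurable constraint function $g:X\times\Xi\to\mathbb R$, a threshold $\gamma\in\mathbb R$ and a tolerance $\varepsilon\in(0,1)$. The violation probability and the feasible set under $\mathbb P_x$ are
\begin{align*}
V_x(y)&:=\mathbb P_x\big(g(y,\xi)>\gamma\big),\\
\mathcal X_\varepsilon^\gamma(x)&:=\{y\in X: V_x(y)\le\varepsilon\}.
\end{align*}

\begin{assumption}[Objective]\label{as:f}
$f$ is strongly convex, and its gradient is Lipschitz on $X$.
\end{assumption}

\begin{assumption}[Constraint function]\label{as:g}
Each $g(\cdot,\xi)$ is convex and $L_g$-Lipschitz on $X$. Each $g(y,\cdot)$ is bounded and measurable.
\end{assumption}

\begin{assumption}[Distribution shift]\label{as:P}
For some constant $L_P$, which we may take to be positive, $|V_x(y)-V_{x'}(y)|\le L_P\|x-x'\|$ for all $x,x',y\in X$.
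\end{assumption}

\subsection{Best Responses and Performative Solutions}

\begin{assumption}[Unique best response]\label{as:unique}
For every $x\in X$, the function $f$ has exactly one minimizer $\phi(x)$ on $\mathcal X_\varepsilon^\gamma(x)$. In addition, some $\bar y\in X$ satisfies the Slater condition $\sup_x V_x(\bar y)<\varepsilon$.
\end{assumption}

\begin{definition}[Performative solution]
A performative solution is a fixed point of the best-response map $\phi:X\to X$.
\end{definition}

\subsection{Scenario Approximation}

Given independent samples $\xi^{(1)},\dots,\xi^{(N)}$ from $\mathbb P_x$, write $\phi_N(x)=\phi_N(x;\xi^{(1:N)})$ for the solution of
\begin{equation}\label{eq:scenario}
\min_{y\in X} f(y)\quad\text{s.t.}\quad g(y,\xi^{(i)})\le\gamma,\quad i=1,\dots,N.
\end{equation}
As in~\cite{ZH}, this solution is understood to be measurable and defined almost surely. Starting from $x_0\in X$, and with deterministic sample sizes $N_t$, the scenario iteration is
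\begin{equation}\label{eq:iteration}
x_{t+1}=\phi_{N_t}\big(x_t;\xi_t^{(1:N_t)}\big),
\end{equation}
where, given the past, the $\xi_t^{(i)}$ are independent with law $\mathbb P_{x_t}$.

\begin{assumption}[Scenario approximation]\label{as:approx}
For some deterministic $\eta_N\downarrow0$ and $\delta_N\downarrow0$,
\[
\mathbb P\big(\|\phi_N(x)-\phi(x)\|>\eta_N\big)\le\delta_N
\quad\text{for all $x$ and $N$.}
\]
\end{assumption}

\begin{assumption}[Sample sizes]\label{as:schedule}
$\eta_{N_t}\to0$ and $\sum_t\delta_{N_t}<\infty$.
\end{assumption}

\section{Fixed-Point Iteration \& Convergence}

\subsection{The Deterministic Best Response}

\begin{proposition}[Constancy of the best response]\label{prop:const}
Under Assumptions~\ref{as:g} to~\ref{as:approx}:
(i) $V_x(\phi(x))=0$ for all $x\in X$;
(ii) $\phi(x)=\phi(x')$ whenever $\|x-x'\|\le r:=\varepsilon/L_P$;
(iii) $\phi$ is constant on $X$.
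\end{proposition}

\begin{proof}
(i) The point $\phi_N(x)$ satisfies the first constraint in~\eqref{eq:scenario}, so Assumption~\ref{as:g} gives
\[
g\big(\phi(x),\xi^{(1)}\big)\le\gamma+L_g\|\phi_N(x)-\phi(x)\|.
\]
Since $\phi(x)$ is deterministic and $\xi^{(1)}$ has law $\mathbb P_x$, Assumption~\ref{as:approx} yields
\[
\mathbb P_x\big(g(\phi(x),\xi)>\gamma+L_g\eta_N\big)\le\delta_N.
\]
As $N\to\infty$, the left side increases to $V_x(\phi(x))$ and the right side tends to zero.

(ii) By (i) and Assumption~\ref{as:P}, $V_{x'}(\phi(x))\le L_Pr=\varepsilon$. Thus $\phi(x)\in\mathcal X_\varepsilon^\gamma(x')$, and so $f(\phi(x'))\le f(\phi(x))$. By symmetry $\phi(x')\in\mathcal X_\varepsilon^\gamma(x)$, a set on which $\phi(x)$ is the only minimizer of $f$. Hence $\phi(x')=\phi(x)$.

(iii) Divide the segment between any two points of $X$ into pieces of length at most $r$, and apply (ii).
\end{proof}

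\subsection{The Scenario-Based Iteration}

\begin{theorem}[Almost sure convergence]\label{thm:main}
Under Assumptions~\ref{as:f} to~\ref{as:schedule}, there is exactly one performative solution $x^\star$, and the iterates~\eqref{eq:iteration} converge to it almost surely. More precisely, almost surely $\|x_{t+1}-x^\star\|\le\eta_{N_t}$ for all large $t$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:const}, $\phi$ takes a single value $x^\star$, which is therefore its only fixed point. Conditioning on the past and using Assumption~\ref{as:approx}, we see that
\begin{equation}\label{eq:good}
\|x_{t+1}-\phi(x_t)\|\le\eta_{N_t}
\end{equation}
fails with probability at most $\delta_{N_t}$. These bounds are summable, so by the Borel--Cantelli lemma, almost surely~\eqref{eq:good} holds for all large $t$. Since $\phi(x_t)=x^\star$ and $\eta_{N_t}\to0$, the theorem follows.
\end{proof}

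This completes the proof of~\cite[Theorem~4]{ZH}. It did not use Assumption~\ref{as:f}, the convexity or boundedness of $g$, the Slater condition, or the compactness of $X$, except insofar as they make $\phi_N$ well defined.

\begin{remark}[Nonconvex decision sets]\label{rem:nonconvex}
One could instead read~\cite[Theorem~4]{ZH} as allowing any compact $X$ while assuming that $\phi$ is $K$-Lipschitz with $K<1$. Theorem~\ref{thm:main} holds in this reading too. Neither Proposition~\ref{prop:const}(ii) nor~\eqref{eq:good} used convexity. Choose $m\ge1$ with $K^m\operatorname{diam}X\le r$. By (ii), the composition $\phi^{m+1}$ takes a single value $x^\star$. Every fixed point of $\phi$ must equal $x^\star$, and $\phi(x^\star)=\phi^{m+2}(x^\star)=x^\star$. Almost surely, for all large $t$, \eqref{eq:good} and (ii) give $\phi(x_{t+1})=\phi(\phi(x_t))$, and hence $\phi(x_{t+m})=\phi^{m+1}(x_t)=x^\star$. Then~\eqref{eq:good} gives the conclusion as before.
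\end{remark}

\subsection{A Logarithmic Sample Schedule}

We next show that logarithmic sample sizes suffice, however slowly the sequences in Assumption~\ref{as:approx} decay. The proof combines Proposition~\ref{prop:const} with the support-constraint argument of Calafiore and Campi~\cite{CC05,CC06}. It uses Helly's theorem: if a finite family of at least $d+1$ convex subsets of $\mathbb R^d$ has empty intersection, then so do some $d+1$ of its members.

\begin{proposition}[Exact convergence in finite time]\label{prop:log}
Under Assumptions~\ref{as:f} to~\ref{as:approx}, let $x^\star$ be the value of $\phi$. For all $x\in X$ and $N\ge d$,
\begin{equation}\label{eq:exact}
\mathbb P\big(\phi_N(x)\ne x^\star\big)\le\binom Nd(1-\varepsilon)^{N-d}.
\end{equation}
If $N_t\ge\varepsilon^{-1}\ln t$ for all large $t$, then almost surely $x_t=x^\star$ for all large $t$.
\end{proposition}

\begin{proof}
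By Proposition~\ref{prop:const}, $x^\star$ satisfies all sampled constraints almost surely. For $I\subset\{1,\dots,N\}$ with $|I|=d$, let $y_I$ solve~\eqref{eq:scenario} with only the constraints indexed by $I$. It exists by compactness and is unique by strong convexity. Since $f(y_I)\le f(x^\star)$, Assumption~\ref{as:unique} shows that $y_I\ne x^\star$ implies $V_x(y_I)>\varepsilon$. The other $N-d$ samples are independent of $y_I$. Hence the probability that $y_I$ differs from $x^\star$ and satisfies all $N$ constraints is at most $(1-\varepsilon)^{N-d}$.

Now consider the $N+1$ convex sets
\begin{align*}
C_0&=\{y\in X:f(y)<f(\phi_N(x))\},\\
C_i&=\{y\in X:g(y,\xi^{(i)})\le\gamma\},\quad 1\le i\le N.
\end{align*}
Their intersection is empty, so some $d+1$ of them have empty intersection. These include $C_0$, because every other $C_i$ contains $\phi_N(x)$. The remaining $d$ indices form a set $I$ with $y_I=\phi_N(x)$. A union bound over $I$ proves~\eqref{eq:exact}.

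Finally, fix $\theta$ with $\varepsilon<\theta<-\ln(1-\varepsilon)$. By~\eqref{eq:exact}, Assumption~\ref{as:approx} holds with $\eta_N=0$ and $\delta_N=Me^{-\theta N}$ for some constant $M$. Then $\delta_{N_t}\le Mt^{-\theta/\varepsilon}$ for large $t$, so Assumption~\ref{as:schedule} holds for these sequences, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Case Study: A Threshold Constraint}

Let $X=\Xi=[0,1]$, $f(y)=y^2$, $g(y,\xi)=\xi-y$, $\gamma=0$ and $\varepsilon=1/2$. Then $\phi(x)$ is the smallest median of $\mathbb P_x$, and $\phi_N(x)$ is the largest sample. Assumptions~\ref{as:f}, \ref{as:g} and~\ref{as:unique} hold for any laws $\mathbb P_x$, with $\bar y=1$.

\subsection{An Instance Satisfying the Hypotheses}

Let $\mathbb P_x$ give mass $(4+x)/6$ to $1$ and the remaining mass to $0$. Assumption~\ref{as:P} holds with $L_P=1/6$. We have $\phi\equiv1$, and Assumption~\ref{as:approx} holds with $\eta_N=0$ and $\delta_N=3^{-N}$. The hypotheses thus allow a law that varies with the decision, together with a constraint that excludes the unconstrained minimizer.

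\subsection{The Role of the Approximation Assumption}\label{sec:fail}

Proposition~\ref{prop:const}(i) shows that Assumption~\ref{as:approx} admits only problems whose best responses use none of the risk tolerance. For instance, if every $\mathbb P_x$ is uniform on $[0,1]$, then Assumptions~\ref{as:f} to~\ref{as:unique} hold, but $\phi\equiv1/2$ while $\phi_N(x)\to1$. This restriction is part of the hypotheses of~\cite[Theorem~4]{ZH}, whichever proof is used.

Without Assumption~\ref{as:approx}, a solution need not even exist. Take
\[
\mathbb P_x=x\operatorname{Unif}[0,\tfrac14]+(1-x)\operatorname{Unif}[\tfrac34,1],
\]
which satisfies Assumption~\ref{as:P} with $L_P=1$. Then $\phi(x)>3/4$ for $x<1/2$, and $\phi(x)\le1/4$ for $x\ge1/2$. So $\phi$ is discontinuous and has no fixed point. In particular, the Lipschitz estimate of~\cite[Proposition~3]{ZH} does not follow from Assumptions~\ref{as:f} to~\ref{as:unique}. These laws are also atomless and weakly continuous in $x$, so Assumptions~1 and~2 of~\cite{ZH} hold. The separate existence statement~\cite[Theorem~1]{ZH} therefore needs a further hypothesis as well.

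\section{Conclusions}

Under the hypotheses of Zhu and Han's convergence theorem, each best response is feasible with probability one, and consequently all decisions share the same best response. Existence and uniqueness are then immediate, and almost sure convergence follows from one application of the Borel--Cantelli lemma. With logarithmic sample sizes, the iterates eventually equal the solution. Problems whose best responses have positive violation probability lie outside these hypotheses and call for an empirical problem that may violate some of its samples.

\end{document}
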